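# Balanced Vehicle Routing: A Factor-Two Threshold for Inequalities with Few Customer Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Balanced Vehicle Routing Problem asks for a fixed number of routes, each with a lower and an upper limit on its number of customers. For metric costs, this paper determines the worst-case strength of the valid inequalities in the edge variables that distinguish only a bounded number of classes of customers. The answer is a factor of exactly 2. On $n$ vertices, adding $n-1$ capacity inequalities to the integer program without route-size limits gives at least half of the optimal cost. In contrast, for every fixed number of classes and every $\varepsilon>0$, there are instances on which a factor of $2-\varepsilon$ requires $2^{\Omega(n)}$ inequalities. They have tree metrics, a constant number of vehicles, and a lower limit close to the average route size. To reach this factor on them, branch-and-cut with such inequalities and combs needs $2^{\Omega(n)}$ nodes, whatever disjunctions it branches on. The Sherali–Adams and Lasserre hierarchies built on these inequalities need $\Omega(n/\log n)$ levels. On a second family, with equal routes of constant size, the linear programming ratio exceeds $2-\varepsilon$ even if the number of classes is a small constant times $n$.

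Keywords: routing, balanced, worst-case analysis, integrality gap, branch-and-cut.

## 1. Introduction

In the unit-demand Capacitated Vehicle Routing Problem (CVRP), vehicles based at a depot must visit all customers at minimum cost, and no vehicle may serve more than a given number of them. The *Balanced Vehicle Routing Problem (BVRP)* fixes the number of vehicles and also gives each of them a minimum number of customers, so that the work is shared evenly.

Inequalities for the lower limit were developed in [10, 11], as counterparts of the multistar inequalities of [2, 15]. Bektaş, Gouveia, Martínez-Sykora and Salazar-González [4] studied the BVRP polytope and combined lifted capacity, multistar and comb inequalities in a branch-and-cut algorithm. In their experiments, instances with close limits tended to be harder. This raises two questions. How far from the optimum can the resulting bounds be? Can further inequalities of a similar kind reduce the distance?

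Capacity and multistar inequalities have a common feature. They split the customers into a few classes, and the coefficient of an edge depends only on the classes of its endpoints. The same holds for partial multistars, for combs with a bounded number of teeth, and for any other inequality defined by a bounded number of customer sets. We study all such inequalities together, including those not yet discovered.

The main contribution is an exact threshold for metric costs. A factor of 2 is obtained from $n-1$ capacity inequalities and the integer hull of the problem without size limits (Theorem 3.2). For any fixed number of classes, improving this factor requires exponentially many inequalities on suitable tree metrics with a nearly tight lower limit (Theorem 3.5). This has three consequences.

- The linear relaxation with all the inequalities of [4] has worst-case ratio exactly 2 on tree metrics.
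- On general metrics the ratio is exactly 2 once all inequalities valid for the problem without size limits are included. It remains 2 when all inequalities with a fixed number of classes are added.
- Reaching $2-\varepsilon$ from these relaxations takes exponentially many branching nodes, or nearly linearly many levels of a lift-and-project hierarchy, in the worst case.

Theorem 3.6 shows that, with many short routes, even a number of classes linear in $n$ may not suffice. We do not determine the ratio of the relaxation of [4] by itself on general metrics. We show that it lies between 2 and $5/2$.

Worst-case comparisons of valid inequalities were made for the Travelling Salesman Problem (TSP) in [8]. Our upper bounds adapt tour partitioning [1, 12] to two-sided limits. Together with a recent tour construction of Zhao and Xiao [18], this also gives a 2-approximation algorithm for the metric BVRP. For split deliveries on trees, with a free fleet and no lower limit, the capacity bound is within a factor $4/3$ of the optimum [3].

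Bounding the size of a proof by counting the inequalities it must use is an established method. It appears for cutting planes in [5] and for general branching in [6, 7], and sizes of integer formulations are bounded in [13]. Those results concern exact descriptions, or proofs of optimality or infeasibility. The new ingredient here is a random family of cheap, unbalanced solutions. Any valid inequality with few classes cuts off only an exponentially small fraction of them.

Section 2 fixes the notation. Section 3 presents the threshold, and Section 4 derives its consequences for relaxations and algorithms. Section 5 concludes. The two longest proofs are in the appendices.

## 2. Problem description

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with depot 1 and customer set $V'=V\setminus\{1\}$. The costs $c_{ij}$ are *metric*: they are nonnegative and symmetric and satisfy the triangle inequality. They form a *tree metric* if they are distances between vertices of an edge-weighted tree. Several locations may share a vertex of the tree.

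For $m\ge2$, an *$m$-route solution* consists of $m$ cycles through the depot whose customer sets partition $V'$. Let $\mathcal Y\subseteq\{0,1\}^E$ be the set of their incidence vectors. We are given integers $3\le\underline Q\le\overline Q$ with $m\underline Q\le n-1\le m\overline Q$. A *BVRP solution* is an $m$-route solution in which every route has between $\underline Q$ and $\overline Q$ customers. The minimum cost of a BVRP solution is denoted by $z^*$. An inequality is *valid* if all BVRP solutions satisfy it.

For a family $\mathcal F$ of valid inequalities, let
$$z(\mathcal F)=\min\{cy:\ y\in\mathcal Y,\ y\text{ satisfies }\mathcal F\}.\tag{2.1}$$
Thus $z(\mathcal F)\le z^*$. It is the best bound that can be deduced from $\mathcal F$, the degree equations, connectivity and integrality.

**Definition 2.1.** An inequality $ax\ge b$ is a *$k$-class inequality* if $V'$ can be partitioned into at most $k$ classes so that $a_{ij}$ depends only on the classes of $i$ and $j$. The depot forms an additional class. The coefficients are otherwise arbitrary, and different inequalities may use different partitions.

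We write $\delta(S)$ for the edges with exactly one endpoint in $S$, and $E(S:T)$ for the edges between disjoint sets $S$ and $T$. Define
$$g(j)=\max\left\{\frac{j}{\overline Q},\ m-\frac{n-1-j}{\underline Q}\right\},\qquad r(S)=\lceil g(|S|)\rceil .$$
In a BVRP solution at least $|S|/\overline Q$ routes meet $S\subseteq V'$, and at most $(n-1-|S|)/\underline Q$ routes avoid it. Hence at least $r(S)$ routes meet $S$, and the *capacity inequalities*
$$x(\delta(S))\ge 2r(S)\qquad S\subseteq V'\tag{2.2}$$
are valid. They are the lifted capacity inequalities of [4]. They are 2-class inequalities, as are the lower capacity, multistar and reverse multistar inequalities used there.

A *comb* consists of a handle $H\subseteq V'$ and teeth $T_1,\dots,T_t\subseteq V'$ such that the edge sets $E(T_i\cap H:T_i\setminus H)$ are nonempty and pairwise disjoint. In particular $t\le|E|$. If
$$\sigma=\sum_{i=1}^t\big(r(T_i\cap H)+r(T_i\setminus H)+r(T_i)\big)$$
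is odd, the strengthened comb inequality of [4, 16] is
$$x(\delta(H))+\sum_{i=1}^t x(\delta(T_i))\ge\sigma+1 .\tag{2.3}$$
A comb may have many classes. The following observation allows us to handle all combs.

**Lemma 2.2.** *For each inequality (2.3) there are at most $3|E|$ capacity inequalities such that every $y\in\mathcal Y$ satisfying them also satisfies (2.3).*

Proof: For disjoint sets $A$ and $A'$ we have $2y(E(A:A'))=y(\delta(A))+y(\delta(A'))-y(\delta(A\cup A'))$. The left-hand side of (2.3) is therefore at least
$$\frac12\sum_{i=1}^t\big(y(\delta(T_i\cap H))+y(\delta(T_i\setminus H))+y(\delta(T_i))\big).$$
This is at least $\sigma$ if (2.2) holds for these $3t$ sets. Every cut of $y$ is even, while $\sigma$ is odd. □

The same argument, with 1 in place of $r$, shows that the ordinary comb inequalities hold on all of $\mathcal Y$.

## 3. Polyhedral Analysis

We first show that capacity inequalities give a factor of 2. We then construct instances on which inequalities with few classes cannot improve it.

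### 3.1. Capacity inequalities

Number the customers $v_1,\dots,v_{n-1}$ by nonincreasing distance from the depot. Put $d_j=c_{1v_j}$, $d_n=0$ and $S_j=\{v_1,\dots,v_j\}$. Give $v_j$ the weight $w(v_j)=g(j)-g(j-1)$.

The function $g$ is the maximum of two affine functions with slopes $1/\overline Q$ and $1/\underline Q$. Also, $g(0)=0$ and $g(n-1)=m$. The weights therefore lie in $[1/\overline Q,1/\underline Q]$ and sum to $m$. Define
$$\Delta=2\sum_{j=1}^{n-1}w(v_j)d_j=2\sum_{j=1}^{n-1}(d_j-d_{j+1})g(j).$$

**Lemma 3.1.** *Let the costs be metric.*

*(i) If $x\ge0$ satisfies (2.2) for $S_1,\dots,S_{n-1}$, then $cx\ge\Delta$.*

*(ii) From a Hamiltonian cycle $T$ one can compute, in polynomial time, a BVRP solution of cost at most $c(T)+\Delta$.*

Proof: For (i), the triangle inequality gives
$$cx\ge\sum_{(u,v)\in E}|c_{1u}-c_{1v}|\,x_{uv}=\sum_{j=1}^{n-1}(d_j-d_{j+1})\,x(\delta(S_j))\ge\Delta ,$$
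where $c_{11}=0$.

For (ii), shortcut the depot out of $T$. Place the customers in the resulting cyclic order on a circle of circumference $m$, with a gap of length $w(v)$ after customer $v$. Choose $\theta$ uniformly in $[0,1)$ and cut the circle into the $m$ arcs $[\theta+i,\theta+i+1)$.

Suppose an arc holds $a$ customers. The $a-1$ gaps between them have total length less than 1, so $a\le\overline Q$. The $a+1$ gaps from the customer before the arc to the customer after it have total length more than 1, so $a\ge\underline Q$. Joining both ends of each arc to the depot thus gives a BVRP solution.

The gap after $v$ is cut with probability $w(v)$, and cutting it adds at most $2c_{1v}$ to the cost. The expected cost is at most $c(T)+\Delta$. At most $n-1$ different partitions occur as $\theta$ varies, and we take the cheapest. □

**Theorem 3.2.** *Let the costs be metric.*

*(i) The family $\mathcal F_0$ of the capacity inequalities for $S_1,\dots,S_{n-1}$ satisfies $z^*\le2z(\mathcal F_0)$.*

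*(ii) If $x\ge0$ satisfies all inequalities (2.2), then $z^*\le\frac52cx$. If, in addition, $x\in\operatorname{conv}\mathcal Y$ or the costs form a tree metric, then $z^*\le2cx$.*

Proof: Let $z_T$ be the minimum cost of a Hamiltonian cycle. By Lemma 3.1, $z^*\le z_T+cx$ for every $x\ge0$ satisfying $\mathcal F_0$. Shortcutting shows that $z_T\le cy$ for all $y\in\mathcal Y$. This proves (i) and the case $x\in\operatorname{conv}\mathcal Y$.

Under (2.2), every nontrivial cut has value at least 2. For such a vector, $z_T\le\frac32cx$ by Wolsey's bound [17], for which degree equations are not needed [9]. On a tree metric, $cx$ is at least twice the length of the subtree connecting $V$, and a depth-first traversal shows that this is at least $z_T$. □

The factor 2 can also be attained by an algorithm.

**Corollary 3.3.** *The metric BVRP has a polynomial-time 2-approximation algorithm.*

Proof: Zhao and Xiao [18, Lemma 7] compute in polynomial time a Hamiltonian cycle $T$ such that
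$$c(T)\le\sum_{R}\Big(2c(R)-2\max_{v\in R}c_{1v}\Big)$$
for every collection of routes $R$ whose customer sets partition $V'$. Take the routes of an optimal BVRP solution. At least $g(j)$ of them meet $S_j$, so
$$\sum_R\max_{v\in R}c_{1v}\ge\sum_j(d_j-d_{j+1})g(j)=\Delta/2 .$$
Hence $c(T)\le2z^*-\Delta$, and Lemma 3.1(ii) applies. □

### 3.2. Star instances and cluster inequalities

In a *star instance*, $V'$ is partitioned into *clusters* $K_1,\dots,K_N$ and a *hub* $J$. The depot and the hub lie at the centre of a star with $N$ edges of length $1/2$. Each cluster lies at its own leaf. This is a tree metric, and
$$cx=\frac12\sum_{i=1}^N x(\delta(K_i)).$$
A solution that enters each cluster once has cost $N$. If the clusters are slightly too small to fill a route, however, most routes of a BVRP solution must enter two of them.

**Lemma 3.4.** *Suppose that $|K_i|\le q$ for all $i$, where $\underline Q/2\le q<\underline Q$. Then the cluster inequality*
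$$\frac12\sum_{i=1}^N x(\delta(K_i))\ \ge\ 2m-\frac{|J|}{\underline Q-q}\tag{3.1}$$
*is valid.*

Proof: Consider a route that meets $j$ clusters and has $h$ hub customers. It contributes at least $j$ to the left-hand side. We claim that $j\ge2-h/(\underline Q-q)$. This is clear if $j\ge2$. If $j=1$, then $h\ge\underline Q-q$. If $j=0$, then $h\ge\underline Q\ge2(\underline Q-q)$. Summing over the routes gives (3.1). □

The zero distances are only a convenience. Adding a small positive constant to every edge cost preserves the tree metric and changes the cost of all $m$-route solutions by the same amount.

### 3.3. A fixed number of vehicles

The following is the main result.

**Theorem 3.5.** *Let $p\ge2$ and $k\ge2$ be integers, and let $\lambda$ be a positive even integer. Put*
$$m=p(p+1)k,\qquad Q=(2p^2+p+2)\lambda,\qquad n=mQ+1,\qquad \Theta=\frac{e^{\lambda/(8k^2)}}{18m^2}.$$
*There is a star instance on $n$ vertices with the following property. For all limits satisfying*
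$$\Big(1-\frac1{6p}\Big)Q\le\underline Q\le Q\le\overline Q,$$
*and every family $\mathcal F$ of fewer than $\Theta$ valid $k$-class inequalities,*
$$z^*>\Big(2-\frac8{p+3}\Big)z(\mathcal F).$$

For fixed $p$ and $k$, the number of vehicles is constant and $\Theta=2^{\Omega(n)}$. The upper limit may be arbitrarily large, so the lower limit alone produces the gap. The case $\underline Q=\overline Q=Q$ is also an instance of the unit-demand CVRP with exactly $m$ vehicles.

The proof is in Appendix A. It considers a random $m$-route solution that enters each cluster once and passes through $\lambda$ hub customers before and after every such visit. Fix a partition into $k$ classes. Except with probability at most $1/\Theta$, the solution can be rewired, at customers of equal class, into routes with exactly $Q$ customers each. The rewiring raises the cost, but it preserves the number of edges between every two classes. An inequality based on this partition therefore has the same left-hand side on both solutions.

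### 3.4. Routes of a fixed size

When routes are short and numerous, the number of classes can be linear in $n$. This is the largest possible order, since every inequality has at most $n-1$ classes.

**Theorem 3.6.** *Let $s\ge3$ and $B\ge1$ be integers. Put*
$$\underline Q=s^2+s+1,\qquad m=(s^2-s-1)B,\qquad n=m\underline Q+1,$$
*and let $\overline Q\ge\underline Q$. There are a star instance and a point $x^\circ\in\operatorname{conv}\mathcal Y$ such that $x^\circ$ satisfies every valid inequality with at most $(n-1)/s^5$ classes, and*
$$z^*>\Big(2-\frac5s\Big)cx^\circ .$$

Appendix B gives the proof. Short routes do not contain enough coincidences of classes for the preceding argument. Instead, we choose the visiting orders of different clusters in a correlated way, so that a rewiring always exists.

## 4. Branch-and-Cut Algorithms and Worst-Case Analysis

Theorem 3.5 limits what a given number of inequalities can prove. A separation procedure has access to an entire family, which may be much larger than $\Theta$. This section shows that such access does not remove the obstacle.

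### 4.1. A general lower bound

The following model includes branching, general-purpose cuts and additional variables. Fix $k$ and an integer $h\ge1$.

- Let $\mathcal Y=\mathcal Y_1\cup\dots\cup\mathcal Y_\Lambda$ be any cover. Its sets represent the leaves of a branching tree.
- Let $\phi:\mathcal Y\to\mathbb R^D$ be any map whose first $|E|$ coordinates are $y$ itself. The other coordinates represent additional variables.

For each leaf define
$$P_i=\bigcap_{\mathcal F}\operatorname{conv}\{\phi(y):\ y\in\mathcal Y_i,\ y\text{ satisfies }\mathcal F\},$$
where $\mathcal F$ ranges over all families of at most $h$ valid $k$-class inequalities. Thus $P_i$ satisfies every cut that follows at leaf $i$ from integrality, the route structure and any $h$ of these inequalities. Let
$$\beta=\min\{cx:\ (x,u)\in P_1\cup\dots\cup P_\Lambda\}.$$
This is a lower bound on $z^*$.

**Theorem 4.1.** *On the instances of Theorem 3.5, if $h(D+1)\Lambda<\Theta$, then*
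$$z^*>\Big(2-\frac8{p+3}\Big)\beta .$$

Proof: Put $z_0=z^*/(2-8/(p+3))$, and suppose that $\beta\ge z_0$. For each $i$, intersect the convex hulls defining $P_i$ with the halfspace $cx<z_0$. The resulting convex sets have no common point. Only finitely many of them are distinct, because $\mathcal Y$ is finite. By Helly's theorem, some $D+1$ or fewer of them have no common point.

Let $\mathcal F^*$ be the union of the corresponding families over all leaves. It has fewer than $\Theta$ members. By Theorem 3.5, some $y\in\mathcal Y$ satisfies $\mathcal F^*$ and has $cy<z_0$. If $y\in\mathcal Y_i$, then $\phi(y)$ belongs to all the sets selected for leaf $i$, a contradiction. □

### 4.2. Consequences

Let $\mathcal C_k$ consist of all valid $k$-class inequalities, all inequalities (2.3), and all inequalities that hold on $\mathcal Y$. For $k\ge2$ it contains every family used in [4]. By Lemma 2.2, the sets $P_i$ satisfy all of $\mathcal C_k$ when $h=3|E|$.

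The *worst-case ratio* of a relaxation is the supremum, over instances with $z^*>0$, of $z^*$ divided by the value of the relaxation.

**Corollary 4.2.** *For every fixed $k\ge2$, the linear relaxation defined by $\mathcal C_k$ has worst-case ratio exactly 2 on metric instances. The relaxation defined by the inequalities of [4] has worst-case ratio exactly 2 on tree metrics, and between 2 and $5/2$ on general metrics.*

Proof: Theorem 3.2(ii) gives the upper bounds. For the lower bounds, apply Theorem 4.1 with $\Lambda=1$, $D=|E|$ and $h=3|E|$. For each $p$, its hypothesis holds when $\lambda$ is large enough. Then let $p$ tend to infinity. □

**Corollary 4.3.** *Fix $k\ge2$ and $0<\varepsilon<1$. There is an infinite family of star instances, with a fixed number of vehicles, on which proving the lower bound $z^*/(2-\varepsilon)$ requires:*

*(i) $2^{\Omega(n)}$ leaves in any branch-and-cut tree with cuts from $\mathcal C_k$, even with exact separation and with branching on arbitrary linear disjunctions that cover the integer points;*

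*(ii) $\Omega(n/\log n)$ levels of the Sherali–Adams or Lasserre hierarchy, applied to any formulation whose inequalities belong to $\mathcal C_k$.*

Proof: Choose $p$ with $8/(p+3)\le\varepsilon$, and let $\lambda$ vary in Theorem 3.5. Take $h=3|E|$.

For (i), let $\mathcal Y_i$ consist of the $m$-route solutions that satisfy the branching constraints of leaf $i$, including leaves pruned as infeasible. Let $\phi$ be the identity. The linear program of leaf $i$ contains $P_i$, so the tree proves a bound of at most $\beta$. Theorem 4.1 gives
$$\Lambda\ge\frac{\Theta}{3|E|(|E|+1)}\ge\frac{\Theta}{n^4}.$$

For (ii), let $\Lambda=1$, and let $\phi(y)$ list the multilinear monomials in $y$ of degree at most $2\ell+2$. Then $D\le n^{4\ell+4}$. At level $\ell$, both hierarchies impose linear or semidefinite constraints on these variables, each generated from at most one inequality of the formulation (see [14]). Such a constraint is convex, and $\phi(y)$ satisfies it whenever $y$ satisfies that inequality. The level-$\ell$ relaxation therefore contains $P_1$. Theorem 4.1 gives $3|E|(n^{4\ell+4}+1)\ge\Theta$, so $\ell=\Omega(n/\log n)$. □

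These instances also show what does help. The single cluster inequality (3.1), with $N+1$ classes, proves a bound of nearly $2N$ on them. It is a sum of inequalities that hold for each feasible route. The set partitioning relaxation, with $m$ elementary routes of admissible size, therefore implies it. Column generation thus obtains at the root a bound for which the algorithms in Corollary 4.3(i) need exponentially many nodes.

## 5. Conclusions

For the metric BVRP, inequalities with a bounded number of customer classes, combined with a complete description of the problem without size limits, have worst-case ratio exactly 2. Capacity inequalities already attain this ratio. Combs, subexponential branching and low levels of the standard hierarchies do not improve it. A better guarantee from cuts in the edge variables requires inequalities that treat many customer sets separately, as the cluster inequalities do.

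The results concern the worst case and do not predict the gaps on Euclidean benchmark instances. Two questions remain open here. One is whether the relaxation of [4] by itself has ratio 2 on all metrics. The other is whether combining it with the set partitioning relaxation gives a ratio below 2.

## Appendix A. Proof of Theorem 3.5

We begin with an elementary estimate.

**Lemma A.1.** *Let $A\subseteq W$ with $|A|\ge|W|/k$. Place the elements of $W$ uniformly at random in $|W|$ positions. Given $\rho$ disjoint pairs of positions, the probability that no pair receives two elements of $A$ is at most $2e^{-\rho/(4k^2)}$.*

Proof: Let $f(j)$ be the probability that a uniformly random set of $j$ positions contains none of the pairs. The function $f$ is nonincreasing, and we must bound $f(|A|)$.

Mark each position independently with probability $1/(2k)$. By Markov's inequality, at most $|A|$ positions are marked with probability at least $1/2$. Given its size, the marked set is uniformly distributed. The probability that no pair is fully marked therefore satisfies
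$$\Big(1-\frac1{4k^2}\Big)^\rho\ge\frac12f(|A|).$$
The bound follows. □

**The instance.** Put $B=pk$, $d=p\lambda$ and $q=2p^2\lambda$. Then $m=(p+1)B$ and $Q=q+d+2\lambda$. There are three kinds of clusters.

| Kind | Number of clusters | Customers in each |
|---|---|---|
| large | $m$ | $q$ |
| medium | $B$ | $pd-\lambda$ |
| small | $B$ | $d-\lambda$ |

The total number of clusters is $N=(p+3)B$. Put $M=N+m=(2p+4)B$, and note that $M\le3m$. The hub has $M\lambda$ customers. The number of customers is
$$mq+B\lambda\big((p^2-1)+(p-1)+(2p+4)\big)=mq+m(p+2)\lambda=mQ,$$
as required.

Since $p\ge2$, we have $Q\le3p^2\lambda$. Consequently $q\ge\underline Q/2$, and
$$\underline Q-q\ \ge\ Q-q-\frac{Q}{6p}\ \ge\ \Big(\frac p2+2\Big)\lambda .$$
No cluster has more than $q$ customers, so Lemma 3.4 gives
$$z^*\ge2m-\frac{(2p+4)B}{p/2+2}>2m-4B=(2p-2)B=\Big(2-\frac8{p+3}\Big)N.\tag{A.1}$$
It remains to prove that $z(\mathcal F)\le N$.

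**A random solution.** Distribute the clusters in any fixed way among $m$ nonempty ordered lists. Each list describes a route that starts at the depot, visits the listed clusters and returns. Altogether there are $M$ transitions. Each has an *origin*, which is a departure from the depot or the end of a cluster. Each also has a *destination*, which is the beginning of a cluster or a return to the depot.

Insert a *chain* of $\lambda$ positions into each transition. Fill all the chain positions with a uniformly random permutation of $J$. Visit the customers of each cluster consecutively, in uniformly random order. The result is a random $Y\in\mathcal Y$, and $cY=N$ for every outcome.

Fix a valid inequality $ax\ge b$ and its partition into at most $k$ classes. We will prove that
$$\Pr[aY<b]\le1/\Theta.\tag{A.2}$$

**Choices determined by the partition.** Choose a class $A_J$ containing at least a fraction $1/k$ of the hub. Label each large cluster with a class containing at least a fraction $1/k$ of that cluster.

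Form as many disjoint groups as possible, each consisting of $p$ large clusters with a common label. At most $k(p-1)<B$ large clusters remain, so there are at least $(m-B)/p=B$ groups. Keep exactly $B$ groups, and call the other $B$ large clusters *ungrouped*. In each group designate one cluster as the *donor* and the other $p-1$ as *receivers*. None of these choices depends on $Y$.

In the visiting order of each donor, reserve $p-1$ disjoint windows of $2d$ consecutive positions. This is possible because $2d(p-1)\le q$. Call $Y$ *good* if both of the following conditions hold.

1. For every two chains and for each half of $\{1,\dots,\lambda\}$, there is an index in that half at which both chains have a customer of class $A_J$.
2. Every reserved window contains two positions $i$ and $i+d$ whose customers belong to the class labelling the donor.

Condition 1 consists of $M(M-1)$ requirements, each involving $\lambda/2$ disjoint pairs of positions. Condition 2 consists of $B(p-1)\le M$ requirements, each involving $d\ge\lambda/2$ disjoint pairs. By Lemma A.1 and the union bound,
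$$\Pr[Y\text{ is not good}]\le2M^2e^{-\lambda/(8k^2)}\le1/\Theta.\tag{A.3}$$

We now transform a good $Y$ into a BVRP solution without changing $aY$. Orient all routes in the order of their lists.

**Step 1: rearranging the clusters.** Suppose that customers $u$ and $v$ have the same class, and let $u^+$ and $v^+$ be their successors. Replacing the arcs $(u,u^+)$ and $(v,v^+)$ by $(u,v^+)$ and $(v,u^+)$ preserves $aY$. Call this an *exchange*.

Let $\pi$ be any permutation of the $M$ chains. Write $\pi=\pi_2\circ\pi_1$, where $\pi_1$ and $\pi_2$ are involutions. This is always possible: on each cycle, the map $i\mapsto i+1$ is the composition of $i\mapsto-i$ followed by $i\mapsto1-i$.

For each transposition of $\pi_1$, make an exchange between its two chains at an index in the first half supplied by Condition 1. Do the same for $\pi_2$ in the second half. Each chain takes part in at most one exchange in each half.

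After these exchanges, a walk from the origin of chain $i$ enters the second half of chain $\pi_1(i)$ and ends at the destination of chain $\pi(i)$. It visits exactly $\lambda$ hub customers, and the $M$ walks partition the hub.

Every distribution of the clusters among $m$ nonempty ordered lists is described by a bijection from origins to destinations. We can therefore realize any such distribution, retaining the order inside each cluster. Choose the following one:

- each receiver is alone on its route;
- each donor shares its route with one medium cluster;
- each ungrouped large cluster shares its route with one small cluster.

**Step 2: transferring customers.** In each group, assign the $p-1$ windows of the donor to the $p-1$ receivers. In a window, take positions $i$ and $i+d$ as in Condition 2. Let $u$ and $u'$ be their customers, and let $v$ be a customer of the same class in the receiver. Such a customer exists because the two clusters have the same label.

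Remove the $d$ customers in positions $i+1,\dots,i+d$ from the donor. Insert them, in the same order, immediately after $v$. This replaces the arcs
$$(u,u^+),\quad(u',u'^+),\quad(v,v^+)$$
by the arcs
$$(v,u^+),\quad(u,u'^+),\quad(u',v^+).$$
Since $u$, $u'$ and $v$ have the same class, $aY$ is unchanged. The windows are disjoint, so all the transfers can be made.

The resulting routes have the following numbers of customers:
$$\begin{aligned}
\text{receiver routes:}&\quad (q+d)+2\lambda=Q,\\
\text{donor routes:}&\quad \big(q-(p-1)d\big)+(pd-\lambda)+3\lambda=Q,\\
\text{other routes:}&\quad q+(d-\lambda)+3\lambda=Q .
\end{aligned}$$
They form a BVRP solution $X$, and hence $aY=aX\ge b$. Together with (A.3), this proves (A.2).

Finally, if $|\mathcal F|<\Theta$, the union bound shows that some outcome of $Y$ satisfies all of $\mathcal F$. Thus $z(\mathcal F)\le N$, and (A.1) completes the proof. □

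## Appendix B. Proof of Theorem 3.6

**The instance.** Put $q=s^2-2$, $\mu=s^2-s-1$ and $Q=\underline Q=q+s+3$. Take $N=qB$ clusters of $q$ customers each. The hub has
$$|J|=mQ-Nq=(3s^2-2s-5)B\ \ge\ N+m$$
customers. For $s\ge3$ we have $Q/2\le q$ and $|J|/(s+3)\le(3s-6)B$. Lemma 3.4 gives
$$z^*\ge(2s^2-5s+4)B>\Big(2-\frac5s\Big)N.\tag{B.1}$$
Also $\mu Q=s^4-(s+1)^2<s^4$, so $(n-1)/s^5\le B/s$. It suffices to find $x^\circ\in\operatorname{conv}\mathcal Y$ of cost $N$ that satisfies every valid $k$-class inequality with $k\le B/s$.

**Completing paths to routes.** Suppose that the customers outside the hub are partitioned into $N$ paths. Distribute these paths among $m$ routes, with at least one on each route. There are $N+m$ transitions before, between and after the paths. Insert $|J|$ positions in total, at least one in each transition, and fill them with a uniformly random permutation of $J$. Call the resulting random solution a *completion* of the paths.

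For a coefficient vector $a$ and a customer $v\notin J$, let $\bar a(v)$ be the average of $a_{vj}$ over $j\in J$. For a path $P$ with endpoints $u$ and $v$, define
$$f(P)=\sum_{e\in P}a_e+\bar a(u)+\bar a(v).$$
Every completion has $2m$ edges between the depot and the hub, and $|J|-N-m$ edges inside the hub. Hence a completion $X$ of given paths satisfies
$$\mathbb E[aX]=C(a)+\sum_Pf(P).\tag{B.2}$$
The constant $C(a)$ does not depend on the paths, their distribution among routes, or the placement of the positions.

Now order each cluster uniformly at random, obtaining $N$ paths, and take a completion. Let $x^\circ$ be the expected incidence vector. Then $x^\circ\in\operatorname{conv}\mathcal Y$ and $cx^\circ=N$.

Fix a valid $k$-class inequality $ax\ge b$ with $k\le B/s$. We construct a random BVRP solution $X$ with $\mathbb E[aX]=ax^\circ$.

**Correlating the orders.** Choose one customer in each cluster as its *pivot*. Form as many disjoint *bundles* as possible, each consisting of $q$ clusters whose pivots have the same class. Let $B_1$ be the number of bundles, and put $B_2=B-B_1$. The number of remaining clusters is $qB_2\le k(q-1)$. Thus $B_2\le B/s$, or equivalently
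$$(s-1)B_2\le B_1.\tag{B.3}$$

In each bundle, assign the positions $1,\dots,q$ to the $q$ pivots by a uniformly random bijection. Put each pivot at its assigned position in its own cluster, and order the other customers uniformly at random. Order the clusters outside the bundles uniformly at random as well. Each cluster, considered alone, has a uniformly random order. The expectation of $\sum_Pf(P)$ is therefore the same as in the definition of $x^\circ$.

**Rewiring a bundle.** Each pivot splits its path into a left and a right *arm*, possibly empty. Within a bundle, each length $0,\dots,q-1$ occurs exactly once among the left arms and exactly once among the right arms.

The value $f(P)$ is the sum of contributions from its two arms. A nonempty arm contributes its edges, the edge joining it to the pivot, and $\bar a$ at its outer end. An empty arm contributes $\bar a$ at the pivot. In both cases the contribution depends on the pivot only through its class. We may therefore pair the left and right arms in any way, joining each pair through one pivot of the bundle, without changing $\sum_Pf(P)$.

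Pair the left arm of length $\alpha$ with the right arm of length
$$\begin{cases}s-1-\alpha&\text{if }0\le\alpha\le s-1,\\ q+s-1-\alpha&\text{if }s\le\alpha\le q-1.\end{cases}$$
The bundle becomes $s$ *short* paths with $s$ customers each and $q-s$ *long* paths with $q+s$ customers each.

**Forming the routes.** A route with $j$ paths needs at least $j+1$ hub customers. The following combinations fit on a route of size $Q$:

- one long path, since $(q+s)+2\le Q$;
- $s$ short paths, since $s^2+(s+1)=Q$;
- one unbundled cluster and at most one short path, since $q+s+3=Q$.

Initially, give each long path its own route, and put the short paths of each bundle together on one route. This uses $q-s+1=\mu$ routes per bundle. Give each of the $qB_2$ unbundled clusters its own route.

Next remove $(s-1)B_2$ of the routes consisting of short paths, which is possible by (B.3). They contain $s(s-1)B_2\le qB_2$ short paths. Add these to distinct routes of unbundled clusters. The number of routes is now
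$$\mu B_1+qB_2-(s-1)B_2=\mu B=m .$$

Insert hub positions so that each transition has at least one and each route has exactly $Q$ customers. This uses exactly $mQ-Nq=|J|$ positions. The corresponding completion $X$ is always a BVRP solution. By (B.2) and the invariance of $\sum_Pf(P)$,
$$ax^\circ=\mathbb E[aX]\ge b .$$
Together with (B.1), this proves the theorem. □
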